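\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{sectsty}
\usepackage[round]{natbib}
\allsectionsfont{\sffamily}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\defeq}{\triangleq}
\newcommand{\scvar}{\operatorname{S\text{-}CVaR}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\seclabel}[1]{\noindent\textbf{\sffamily #1}}
\newcommand{\subproof}[1]{\noindent\textit{#1}}

\title{\textsf{\textbf{Optimal Execution with a CVaR Objective:\\ A Short Proof via Completion of Squares}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
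We consider a trader who liquidates a position in the continuous-time, infinite-horizon Almgren--Chriss model, with linear temporary impact and driftless Brownian prices, and who minimizes the conditional value-at-risk (CVaR) of the cost. Min, Moallemi, and Maglaras found the value of this problem in closed form by analyzing a stochastic game. We give a short, self-contained proof of their formula, for the same admissible policies and all quantile levels.

The proof supplies explicit policies that trade at bounded rates, finish by deterministic deadlines, and approach the minimal CVaR. It also shows that approximation is unavoidable: for a nonzero position and a quantile level strictly between zero and one, no admissible policy is optimal.

The argument rests on one identity. When It\^o's formula is applied to the Legendre transform of the proposed value function, the drift is a perfect square. No minimax theorem, martingale representation, or dynamic programming principle is needed.
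\end{abstract}

\section{Introduction}\label{sec:intro}

A trader who unwinds a large position pays for speed through market impact and for delay through price risk. \citet{AC00} balanced the two over deterministic schedules, with a mean-variance criterion. \citet{MMM22} allowed adaptive policies on an infinite horizon and took the CVaR of the cost as the objective. Their main result (their Theorem~5) is that the minimal CVaR at level $q$ for a position $x$ equals $V(x,q)/q$, where
\begin{equation}\label{eq:main}
V(x,q)=(3/4)^{2/3}\sigma^{2/3}\eta^{1/3}|x|^{4/3}\varphi(q).
\end{equation}
Here $\sigma$ is the volatility, $\eta$ is the impact coefficient, and $\varphi\ge0$ solves the Emden--Fowler problem
\begin{equation}\label{eq:ode}
\varphi(q)^2\varphi''(q)=-q\quad(0<q<1),\qquad \varphi(0)=\varphi(1)=0.
\end{equation}

Their proof, which is the only one we know, belongs to a line of work that adds the quantile level to the state and lets an adversary control it. \citet{BRT20} use the same device on a finite horizon to characterize such values as viscosity solutions. The delicate step is to exchange the order of the two players; \citet{HDGP23} show that this can fail in Markov decision processes. To justify it, \citet{MMM22} use martingale representation and apply Sion's minimax theorem twice in infinite dimensions. They then prove a dynamic programming principle for the game, and reach \eqref{eq:main} by a limiting argument near the boundary of the state space.

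A second line of work tracks the running cost. It starts from the formula of \citet{RU02}, which writes CVaR as a minimum over a threshold, so that only two infima need to be exchanged. \citet{BO11} take this route in discrete time, and \citet{MY17} in continuous time, where they treat the inner problem by viscosity solutions and approximation. In the present model, the inner problem has the Hamilton--Jacobi--Bellman (HJB) equation that \citet{SS09} studied for smooth utilities, but its boundary data have a kink. \citet[\S4.2]{MMM22} mention the running-cost formulation as a possible subject of further work.

\seclabel{This paper.}
We prove \eqref{eq:main} by the second route, solving the inner problem exactly. Its value is the Legendre transform $U(x,y)$, in the variable $q$, of the right side of \eqref{eq:main}. This function is smooth for $x\ne0$ and satisfies $0<U_y<1$ there. It\^o's formula can therefore be used up to the moment the position vanishes, and the singular boundaries $q=0$ and $q=1$ play no role. The drift is a square. Dropping the square gives the lower bound, and making it small gives the upper bound.

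The formula \eqref{eq:main} and the feedback functions $f^\star,g^\star$ below are due to \citet{MMM22}, but none of their results is assumed. The conjugacy between scaled CVaR and expected excess loss is standard \citep{RR14}. A Legendre transform in a probability variable was used to simplify an HJB equation by \citet{BET09}. Our Airy parametrization of $\varphi$ rewrites the classical Bessel solution \citep[\S2.3]{PZ03}.

\seclabel{Practical contributions.}
For $x\ne0$ and $0<q<1$, we obtain policies that depend only on the position and the running cost, finish by a deadline of order $n$, and are within $O(1/n)$ of the minimal CVaR. The policy theorem of \citet[Theorem~6]{MMM22} lets the trader's policy vary with the adversary's, so it does not by itself bound the CVaR of any one policy. They also leave open whether their exact feedback policy is admissible. We show, for the same $x$ and $q$, that it is not, and that the infimum is not attained.

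\seclabel{Mathematical contributions.}
The proof of \eqref{eq:main} consists of the construction of $\varphi$, one application of It\^o's formula, and an elementary bound on the cost of clipping the trading rate. For completeness, we also derive the verification and policy theorems that accompany the formula (their Theorems~4 and~6). Their general results on the game (their Theorems~1--3) are neither used nor reproved.

\seclabel{Organization of paper.}
The model is stated in \S\ref{sec:problem}. In \S\ref{sec:identity}, we construct $\varphi$ and prove the identity. The proof of \eqref{eq:main} is complete at the end of \S\ref{ssec:value}. The further results are stated in \S\ref{ssec:further} and proved in the appendix.

\section{Problem}\label{sec:problem}

Let $W$ be a Brownian motion with its usual augmented filtration $(\mathcal F_t)_{t\ge0}$. Fix $\sigma,\eta,M>0$, and put $\X\defeq[-M,M]$ and $y^+\defeq\max\{y,0\}$. The definitions in this section are those of \citet{MMM22}.

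\subsection{Model}

A policy is a progressively measurable trading rate $\pi$. Starting from $x\in\X$, it produces the position and cost processes
\[
X_t=x-\int_0^t\pi_s\,ds,\qquad
C_t=\int_0^t\frac\eta2\pi_s^2\,ds-\int_0^t\sigma X_s\,dW_s .
\]
The policy is \emph{admissible}, written $\pi\in\Pi(x)$, if
\[
\E\Big[\Big(\int_0^\infty\pi_t^2\,dt\Big)^2\Big]<\infty,\qquad
\E\int_0^\infty X_t^2\,dt<\infty,\qquad X_t\in\X\ \text{ for all }t.
\]
In that case $C$ is the sum of an integrable increasing process and an $L^2$-bounded martingale. Hence it has an integrable almost sure limit $C_\infty$, and $\E[C_\infty\mid\mathcal F_\tau]\ge C_\tau$ for every stopping time $\tau\le\infty$. Also $X_t\to X_\infty\defeq0$ almost surely, since $X^2$ and its derivative $-2X\pi$ are both integrable on $[0,\infty)$.

\subsection{Scaled Conditional Value-at-Risk}

For an integrable random variable $C$ and $q\in[0,1]$, let
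\[
\scvar_q[C]\defeq\sup\big\{\E[CQ]:\ 0\le Q\le1,\ \E Q=q\big\}.
\]
For $q>0$ this is $q$ times the CVaR of $C$. The \emph{value function} is
\[
V(x,q)\defeq\inf_{\pi\in\Pi(x)}\scvar_q[C_\infty].
\]

\begin{lemma}[\citealp{RU02}]\label{lem:RU}
For integrable $C$ and $q\in[0,1]$,
\[
\scvar_q[C]=\inf_{y\in\R}\big\{\E[(y+C)^+]-qy\big\}.
\]
The infimum is attained if $0<q<1$.
\end{lemma}

\begin{proof}
Every feasible $Q$ satisfies $\E[CQ]=\E[(y+C)Q]-qy\le\E[(y+C)^+]-qy$. If $0<q<1$, choose $y$ with $\PR(y+C>0)\le q\le\PR(y+C\ge0)$. Equality then holds for $Q=\I{y+C>0}+\lambda\I{y+C=0}$, with $\lambda\in[0,1]$ chosen so that $\E Q=q$. For $q=0$ let $y\to-\infty$, and for $q=1$ let $y\to\infty$.
\end{proof}

\section{Completion of Squares}\label{sec:identity}

We write the right side of \eqref{eq:main} as $a(x)\varphi(q)$, where $a(x)\defeq k|x|^{4/3}$ and $k\defeq(3/4)^{2/3}\sigma^{2/3}\eta^{1/3}$. This value of $k$ gives
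\begin{equation}\label{eq:a}
a(x)\,a'(x)^2=\sigma^2\eta\,x^2 .
\end{equation}

\subsection{Airy Representation of $\varphi$}

We use the following standard facts about the Airy function \citep[Chapter~9]{NIST}. It solves $\Ai''(z)=z\Ai(z)$. It has a largest real zero $z_1$, which is simple, and it is positive on $(z_1,\infty)$ and decreasing on $[0,\infty)$. Both $\Ai$ and $\Ai'$ are $O(e^{-z})$ as $z\to\infty$.

On $[z_1,\infty)$, put $u\defeq\Ai/\Ai'(z_1)$ and $h(z)\defeq u'(z)^2-zu(z)^2$. Then $h'=-u^2$, $h(z_1)=1$, and $h(\infty)=0$. We may therefore define a continuous function $\varphi$ on $[0,1]$, smooth and positive on $(0,1)$, by
\[
\varphi(h(z))\defeq2^{-1/3}u(z)^2,\qquad\varphi(0)\defeq0 .
\]

\begin{proposition}[Properties of $\varphi$]\label{prop:phi}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The function $\varphi$ is the unique nonnegative solution of \eqref{eq:ode} in $\mathcal C([0,1])\cap\mathcal C^2((0,1))$.
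\item Its derivative $\varphi'$ is a decreasing diffeomorphism from $(0,1)$ onto $\R$.
\item There is an absolute constant $K\ge1$ with $\varphi(q)^2\le Kq$ and $\varphi(q)\varphi'(q)^2\le K$ on $(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The boundary values are clear. Differentiating with $h'=-u^2$ gives
\[
\varphi'(h)=-2^{2/3}\frac{u'}{u},\qquad
\varphi''(h)=-2^{2/3}\frac{h}{u^4}=-\frac{h}{\varphi(h)^2}.
\]
If $\varphi_1,\varphi_2$ are nonnegative solutions, then $(\varphi_1-\varphi_2)''=q(\varphi_2^{-2}-\varphi_1^{-2})>0$ wherever $\varphi_1>\varphi_2$. So their difference has no positive maximum, and (i) follows by symmetry.

As $z\downarrow z_1$, we have $u'/u\to\infty$. For $z>0$, the inequality $h>0$ gives $u'/u<-\sqrt z$. Together with $\varphi''<0$, this proves (ii).

Finally, $u$ and $u'$ are bounded, $u(z)^4=-4\int_z^\infty u^3u'\le4\sup|uu'|\,h(z)$, and $\varphi(h)\varphi'(h)^2=2u'^2$. This proves (iii).
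\end{proof}

\subsection{Expected Cost above a Threshold}

Define the Legendre transform
\[
U(x,y)\defeq\max_{q\in[0,1]}\{qy+a(x)\varphi(q)\}.
\]
It is continuous on $\R^2$, and $U(0,y)=y^+$. Since $\varphi$ is continuous and concave, Legendre inversion gives
\begin{equation}\label{eq:invert}
\inf_{y\in\R}\{U(x,y)-qy\}=a(x)\varphi(q),\qquad q\in[0,1].
\end{equation}
For $0<q<1$, this infimum is attained at $y=-a(x)\varphi'(q)$.

Let $x\ne0$. By Proposition~\ref{prop:phi}(ii), the maximizer in the definition of $U$ is the unique $p=p(x,y)\in(0,1)$ with
\begin{equation}\label{eq:p}
y+a(x)\varphi'(p)=0,
\end{equation}
and it is smooth in $(x,y)$. Consequently $U$ is smooth on $\{x\ne0\}$, with
\[
U_x=a'(x)\varphi(p),\qquad U_y=p,\qquad
U_{yy}=-\frac1{a(x)\varphi''(p)}=\frac{\varphi(p)^2}{a(x)\,p}.
\]
For $q\in(0,1]$, put $r(q)\defeq\varphi(q)/q$ and $f^\star(x,q)\defeq a'(x)r(q)/\eta$. By \eqref{eq:a}, we have $\sigma^2x^2U_{yy}=\eta p\,f^\star(x,p)^2$. Hence, for every trading rate $v\in\R$,
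\begin{equation}\label{eq:square}
\frac\eta2v^2\,U_y-v\,U_x+\frac{\sigma^2x^2}2\,U_{yy}
=\frac{\eta p}2\big(v-f^\star(x,p)\big)^2 .
\end{equation}

\begin{proposition}[Excess cost identity]\label{prop:identity}
Let $x\in\X$, $y\in\R$, and $\pi\in\Pi(x)$. Put $Y_t\defeq y+C_t$ and $\tau\defeq\inf\{t\ge0:X_t=0\}\le\infty$, and let $P_t\defeq p(X_t,Y_t)$ for $t<\tau$. Then
\begin{equation}\label{eq:identity}
\E[Y_\tau^+]=U(x,y)+\E\int_0^\tau\frac{\eta P_t}2\big(\pi_t-f^\star(X_t,P_t)\big)^2dt .
\end{equation}
\end{proposition}

\begin{proof}
The case $x=0$ is trivial. Otherwise, It\^o's formula and \eqref{eq:square} give, for $t<\tau$,
\[
U(X_t,Y_t)=U(x,y)+\int_0^t\frac{\eta P_s}2\big(\pi_s-f^\star(X_s,P_s)\big)^2ds-\int_0^t\sigma X_sP_s\,dW_s .
\]
Since $0<P<1$ and $\E\int_0^\infty X_t^2dt<\infty$, the stochastic integral stopped at $\tau$ is an $L^2$-bounded martingale. As $t\uparrow\tau$, it converges almost surely to a variable with mean zero. The left side converges to $U(0,Y_\tau)=Y_\tau^+$, whether or not $\tau$ is finite. Pass to this limit along each path, and then take expectations.
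\end{proof}

\section{Optimal Solution}\label{sec:opt}

\subsection{Minimal CVaR Cost}\label{ssec:value}

Identity \eqref{eq:identity} suggests trading at the rate $f^\star(X_t,P_t)$. To obtain an admissible policy, we clip the factor $r$. For an integer $n\ge1$, define
\[
r_n(q)\defeq\min\{n,\max\{1/n,r(q)\}\},\qquad r_n(0)\defeq n,\qquad
f^{(n)}(x,q)\defeq\frac{a'(x)\,r_n(q)}\eta .
\]

\begin{lemma}[Clipping]\label{lem:clip}
Let $x\in\X$.
\begin{enumerate}[label=(\roman*)]
\item For any progressively measurable process $Q$ in $[0,1]$, the rule $\pi_t=f^{(n)}(X_t,Q_t)$ defines a bounded policy in $\Pi(x)$. Its position moves monotonically to zero and arrives by time $T_n\defeq9\eta n|x|^{2/3}/(8k)$. In particular, $\int_0^\infty a'(X_t)\pi_t\,dt=a(x)$.
\item For $q\in(0,1]$,
\[
\frac{\eta q}2\big(f^{(n)}(x,q)-f^\star(x,q)\big)^2\le\frac K{2n}\,a'(x)f^{(n)}(x,q).
\]
\end{enumerate}
\end{lemma}

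\begin{proof}
Under the rule, $|X|$ is nonincreasing, and separation of variables gives
\begin{equation}\label{eq:X}
|X_t|^{2/3}=\Big(|x|^{2/3}-\frac{8k}{9\eta}\int_0^tr_n(Q_s)\,ds\Big)^+ .
\end{equation}
Claim (i) follows from $1/n\le r_n\le n$. For (ii), it suffices to show $q(r_n-r)^2\le Kr_n/n$. If $r>n$, the left side is at most $qr^2\le K=Kr_n/n$, by Proposition~\ref{prop:phi}(iii). If $r<1/n$, it is at most $1/n^2=r_n/n$. Otherwise it is zero.
\end{proof}

\begin{theorem}[Value function]\label{thm:value}
For all $x\in\X$ and $q\in[0,1]$,
\[
V(x,q)=(3/4)^{2/3}\sigma^{2/3}\eta^{1/3}|x|^{4/3}\varphi(q).
\]
Moreover, let $x\ne0$, $0<q<1$, and $y=-a(x)\varphi'(q)$. The rule
\begin{equation}\label{eq:policy}
\pi_t=f^{(n)}\big(X_t,\,p(X_t,y+C_t)\big),
\end{equation}
followed until the position vanishes, defines a bounded admissible policy that trades in one direction, finishes by time $T_n$, and satisfies $\scvar_q[C_\infty]\le V(x,q)+Ka(x)/(2n)$.
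\end{theorem}

\begin{proof}
We show that, for every $x\in\X$ and $y\in\R$,
\begin{equation}\label{eq:inner}
\inf_{\pi\in\Pi(x)}\E[(y+C_\infty)^+]=U(x,y).
\end{equation}

\subproof{Lower bound.}
For $\pi\in\Pi(x)$, we have $\E[Y_\infty\mid\mathcal F_\tau]\ge Y_\tau$. Jensen's inequality and \eqref{eq:identity} give $\E[Y_\infty^+]\ge\E[Y_\tau^+]\ge U(x,y)$.

\subproof{Upper bound.}
If $x=0$, take $\pi=0$. Otherwise use \eqref{eq:policy} with the given $y$. This is a stochastic differential equation for $(X,Y)$ whose coefficients are locally Lipschitz on $\{x\ne0\}$. It has a unique strong solution up to the time $\zeta$ at which it leaves all compact subsets of that region. By \eqref{eq:X}, $\zeta\le T_n$ and $|X|$ decreases, so the coefficients remain bounded. Thus $Y$ has a finite limit at $\zeta$, which forces $X_t\to0$ as $t\uparrow\zeta$. Set $\pi=0$ afterwards. Then $\pi\in\Pi(x)$, $\tau=\zeta$, and $Y_\infty=Y_\tau$. By \eqref{eq:identity} and Lemma~\ref{lem:clip},
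\begin{equation}\label{eq:upper}
\E[Y_\infty^+]\le U(x,y)+\frac K{2n}\,\E\int_0^\tau a'(X_t)\pi_t\,dt=U(x,y)+\frac{Ka(x)}{2n}.
\end{equation}
Letting $n\to\infty$ proves \eqref{eq:inner}.

\subproof{Conclusion.}
By Lemma~\ref{lem:RU}, \eqref{eq:inner}, and \eqref{eq:invert},
\[
V(x,q)=\inf_{y\in\R}\ \inf_{\pi\in\Pi(x)}\big\{\E[(y+C_\infty)^+]-qy\big\}
=\inf_{y\in\R}\{U(x,y)-qy\}=a(x)\varphi(q).
\]
The last assertion follows from Lemma~\ref{lem:RU} and \eqref{eq:upper} at the minimizer $y=-a(x)\varphi'(q)$.
\end{proof}

\subsection{HJB Equation and $(X,Q)$-Markov Policies}\label{ssec:further}

We now recover the two companion results of \citet{MMM22} and answer their question about admissibility. The proofs are in Appendix~\ref{app:proofs}.

By \eqref{eq:ode} and \eqref{eq:a}, the function $V=a\varphi$ solves their HJB equation on $\X\times(0,1)$:
\begin{equation}\label{eq:HJB}
\min_{v\in\R}\Big\{\frac\eta2qv^2-V_xv\Big\}+\max_{w\in\R}\Big\{\frac12V_{qq}w^2-\sigma xw\Big\}=0 .
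\end{equation}
For $x\ne0$, the optimizers are $f^\star(x,q)$ and
\[
g^\star(x,q)\defeq-\frac{\sigma x\,\varphi(q)^2}{a(x)\,q}.
\]
Their verification theorem imposes two monotonicity conditions on these optimizers, which can be read off the formulas: $|f^\star|$ increases in $|x|$ and, by concavity of $\varphi$, decreases in $q$, while $|g^\star|$ decreases in $|x|$. The version below needs neither condition. We state explicitly the continuity up to the boundary that their proof also uses.

\begin{theorem}[Verification]\label{thm:verify}
Let $\widehat V$ be continuous on $\X\times[0,1]$, even in $x$, nondecreasing in $x$ on $[0,M]$, and zero when $x=0$ or $q\in\{0,1\}$. If $\widehat V$ is a $\mathcal C^{1,2}$ solution of \eqref{eq:HJB} on $(0,M]\times(0,1)$, then $\widehat V=V$.
\end{theorem}

In their game, an adversary chooses $\gamma$ from the set $\Gamma(q)$ of progressively measurable integrands for which $Q_t\defeq q+\int_0^t\gamma_s\,dW_s$ stays in $[0,1]$. The outcome is $J(\pi,\gamma)\defeq\E[C_\infty Q_\infty]$. Let $I_n\defeq\{q:1/n<q<1-1/n\}$. Let $g^{(n)}$ equal $g^\star$ when $|x|>1/n$ and $q\in I_n$, and zero otherwise. Then $(f^{(n)},g^{(n)})\to(f^\star,g^\star)$ pointwise for $x\ne0$ and $q\in(0,1]$. Also $\omega_n\defeq\max\{\varphi(q):q\in[0,1]\setminus I_n\}\to0$. The next result therefore implies their Theorem~6, with errors that are uniform in the opponent's policy.

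\begin{theorem}[Policy optimality]\label{thm:game}
Let $x\in\X$, $q\in[0,1]$, and $n\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For each $\gamma\in\Gamma(q)$, the rule $\pi_t=f^{(n)}(X_t,Q_t)$ gives $\pi\in\Pi(x)$ with
\[J(\pi,\gamma)\le V(x,q)+Ka(x)/(2n).\]
\item For each $\pi\in\Pi(x)$, the rule $\gamma_t=g^{(n)}(X_t,Q_t)$ gives $\gamma\in\Gamma(q)$ with
\[J(\pi,\gamma)\ge V(x,q)-a(1/n)\varphi(q)-a(M)\omega_n.\]
\item The two rules together give an admissible pair, whose outcome tends to $V(x,q)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Their candidate for an exactly optimal policy is $\pi^\star_t=f^\star(X_t,Q_t)$, where
\begin{equation}\label{eq:exact}
dX_t=-f^\star(X_t,Q_t)\,dt,\qquad dQ_t=g^\star(X_t,Q_t)\,dW_t,\qquad(X_0,Q_0)=(x,q).
\end{equation}
This system has a unique solution until it leaves the open set $\{x\ne0,\ 0<q<1\}$.

\begin{theorem}[Non-attainment]\label{thm:none}
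Let $x\in\X\setminus\{0\}$ and $0<q<1$.
\begin{enumerate}[label=(\alph*)]
\item Every $\pi\in\Pi(x)$ satisfies $\scvar_q[C_\infty]>V(x,q)$.
\item No $\pi\in\Pi(x)$ agrees with $\pi^\star$ up to the exit time of \eqref{eq:exact}.
\end{enumerate}
\end{theorem}

Informally, the unclipped rule never completes the liquidation while the running cost is above the threshold $-y$. It holds on until the loss is recovered, as a doubling strategy does.

\appendix

\section{Proofs for \S\ref{ssec:further}}\label{app:proofs}

\seclabel{Organization of appendix.}
The three proofs below are independent of one another. None is needed for Theorem~\ref{thm:value}.

\subsection{Proof of Theorem~\ref{thm:verify}}

For $x>0$, equation \eqref{eq:HJB} says that $V_{qq}<0$ and $V_x^2\,(-V_{qq})=\sigma^2\eta x^2q$. Let $F$ and $G$ both satisfy the hypotheses, and let $\lambda>1$. Suppose that $F-\lambda G$ has a positive maximum on $[0,M]\times[0,1]$. It occurs at a point with $x>0$ and $0<q<1$, where
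\[
F_x\ge\lambda G_x\ge0,\qquad -F_{qq}\ge-\lambda G_{qq}>0 .
\]
These inequalities give $\sigma^2\eta x^2q\ge\lambda^3\sigma^2\eta x^2q$, which is false. Thus $F\le\lambda G$, and letting $\lambda\downarrow1$ gives $F\le G$. Apply this to $\widehat V$ and $V$ in both orders.\qed

\subsection{Proof of Theorem~\ref{thm:game}}

\subproof{Admissibility.}
For (a), use Lemma~\ref{lem:clip}(i). For (b), the coefficient $g^{(n)}(X_t,\cdot)$ is bounded and Lipschitz on $I_n$, uniformly in time and in the sample path. Solve for $Q$ until it leaves $I_n$, and hold it constant afterwards. For (c), solve the joint system until it leaves $\{|x|>1/n,\ q\in I_n\}$, on which its coefficients are Lipschitz. Then hold $Q$ constant and continue $X$ by \eqref{eq:X}. The pair never re-enters that set, since $|X|$ is nonincreasing. The estimates below use only the feedback relations, so (c) will follow from (a) and (b).

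\subproof{A formula for the outcome.}
For $\gamma\in\Gamma(q)$, the process $Q$ is a martingale in $[0,1]$. Hence $\E\int_0^\infty\gamma_t^2dt\le1$, and $Q$ is absorbed at $0$ and $1$. Fubini's theorem and the It\^o isometry give
\[
J(\pi,\gamma)=\E\int_0^\infty L_t\,dt,\qquad L_t\defeq\frac\eta2Q_t\pi_t^2-\sigma X_t\gamma_t,
\]
and $\E\int_0^\infty|L_t|\,dt<\infty$.

Take $\beta=0$ in case (a) and $\beta=a(1/n)$ in case (b). Put $b\defeq(a-\beta)^+$ and $b'\defeq a'\I{a>\beta}$. Then $b(X_t)$ is absolutely continuous, with derivative $-b'(X_t)\pi_t$. This derivative is integrable for $dt\otimes d\PR$: in case (a) by Lemma~\ref{lem:clip}(i), and in case (b) because $|b'(x)|$ is at most a constant multiple of $|x|$.

Let $\theta_m\le\infty$ be the exit time of $Q$ from $I_m$. Since $\varphi'$ and $\varphi''$ are bounded on $I_m$, It\^o's formula for $b(X)\varphi(Q)$ up to $\theta_m$ has an $L^2$-bounded martingale part. It yields
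\begin{equation}\label{eq:J}
J(\pi,\gamma)=b(x)\varphi(q)+\E\int_0^{\theta_m}D_t\,dt+\E\int_{\theta_m}^\infty L_t\,dt-\E\big[b(X_{\theta_m})\varphi(Q_{\theta_m})\big],
\end{equation}
where $D\defeq L-b'(X)\varphi(Q)\pi+\frac12b(X)\varphi''(Q)\gamma^2$. The last expectation in \eqref{eq:J} lies in $[0,a(M)\omega_m]$; on $\{\theta_m=\infty\}$ we use $X_\infty=0$. When $t<\theta_m$ and $a(X_t)>\beta$, equations \eqref{eq:ode} and \eqref{eq:a} give
\begin{equation}\label{eq:D}
D=\frac{\eta Q}2\big(\pi-f^\star(X,Q)\big)^2
-\frac{|\varphi''(Q)|}2\Big(a(X)\big(\gamma-g^\star(X,Q)\big)^2-\beta\gamma^2\Big).
\end{equation}

\subproof{Proof of claim (a).}
Put $e_t\defeq Ka'(X_t)\pi_t/(2n)\ge0$. Before $\theta_m$ we have $D\le e$. This follows from \eqref{eq:D} and Lemma~\ref{lem:clip}(ii) if $X\ne0$, and both sides vanish if $X=0$. As $m\to\infty$, the times $\theta_m$ increase to the time $\theta$ at which $Q$ hits $\{0,1\}$. After $\theta$ we have $\gamma=0$ almost everywhere, so $L=\eta Q\pi^2/2\le e$. This is trivial if $Q=0$, and it is Lemma~\ref{lem:clip}(ii) if $Q=1$. Letting $m\to\infty$ in \eqref{eq:J}, we obtain
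\[
J(\pi,\gamma)\le a(x)\varphi(q)+\E\int_0^\infty e_t\,dt=V(x,q)+\frac{Ka(x)}{2n}.
\]

\subproof{Proof of claim (b).}
Take $m=n$. Before $\theta_n$ we have $D\ge0$. Indeed, if $|X|>1/n$, then $\gamma=g^\star(X,Q)$ and \eqref{eq:D} applies; otherwise $b(X)=b'(X)=\gamma=0$. After $\theta_n$ we have $\gamma=0$, so $L\ge0$. Thus \eqref{eq:J} gives $J(\pi,\gamma)\ge(a(x)-a(1/n))\varphi(q)-a(M)\omega_n$.\qed

\subsection{Proof of Theorem~\ref{thm:none}}

We use the notation of Proposition~\ref{prop:identity}. We first show that no $y\in\R$ and $\pi\in\Pi(x)$ satisfy
\begin{equation}\label{eq:feedback}
\pi_t=f^\star(X_t,P_t)\quad\text{for almost every }t<\tau,\ \text{almost surely}.
\end{equation}
Suppose they do. Then \eqref{eq:identity} gives $\E[Y_\tau^+]=U(x,y)$. This is positive, because the maximizer defining $U(x,y)$ is unique and differs from $q=0$. So $Y_\tau>0$ with positive probability.

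On such a path, there are $t_0<\tau$ and $\delta>0$ with $Y\ge\delta$ on $[t_0,\tau)$. On this interval, \eqref{eq:p} gives $\varphi'(P)\le-\delta/a(X)$. Hence $P$ exceeds the maximizer $q_0\in(0,1)$ of $\varphi$, and Proposition~\ref{prop:phi}(iii) gives $\varphi(P)\le Ka(X)^2/\delta^2$. Therefore
\[
\Big|\frac d{dt}\log|X_t|\Big|=\frac{|\pi_t|}{|X_t|}
\le\frac{K\,|a'(X_t)|\,a(X_t)^2}{\eta q_0\delta^2|X_t|}
=\frac{3K\sigma^2}{4q_0\delta^2}\,X_t^2
\]
almost everywhere on $[t_0,\tau)$. The right side is integrable by admissibility, so $|X|$ stays bounded away from zero. This contradicts $X_t\to0$ as $t\uparrow\tau$.

\subproof{Proof of claim (a).}
If $\pi\in\Pi(x)$ were optimal, Lemma~\ref{lem:RU} would provide $y$ with
\[
\E[Y_\tau^+]\le\E[Y_\infty^+]=qy+a(x)\varphi(q)\le U(x,y).
\]
By \eqref{eq:identity}, this implies \eqref{eq:feedback}.

\subproof{Proof of claim (b).}
Suppose that $\pi\in\Pi(x)$ agrees with $\pi^\star$ before the exit time $\zeta\le\tau$ of \eqref{eq:exact}. Differentiating \eqref{eq:ode} gives $\varphi'''=-\varphi^{-2}+2q\varphi'\varphi^{-3}$. With \eqref{eq:a}, we find
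\[
a\varphi''g^\star=\sigma x,\qquad
\tfrac12a\varphi'''(g^\star)^2=a'\varphi'f^\star-\tfrac\eta2(f^\star)^2 .
\]
By It\^o's formula, $C_t+a(X_t)\varphi'(Q_t)$ is therefore constant on $[0,\zeta)$. With $y=-a(x)\varphi'(q)$, equation \eqref{eq:p} shows that $Q=P$ on $[0,\zeta)$. Since $P$ is continuous with values in $(0,1)$ on $[0,\tau)$, we must have $\zeta=\tau$. Thus \eqref{eq:feedback} holds, which is impossible.\qed

\end{document}
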